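# A Short Proof of the Sample Complexity Bound for ϵ-PAL

Claude

*Autonomous unpublished manuscript*

## Abstract

The ϵ-PAL algorithm of Zuluaga, Krause and Püschel approximates a Pareto set from few noisy evaluations. Their main theorem bounds the number of iterations needed to obtain an ϵ-accurate Pareto set when the objectives have bounded RKHS norm. Its proof takes eight lemmas and imports a confidence bound based on Freedman's inequality. We give a self-contained proof in four short lemmas, with the same constants. The confidence bound is included and needs only convexity, Markov's inequality and a union bound. The printed statement requires three corrections, and we show that each is necessary. We also show that the predicted set of ϵ-PAL can fail to be ϵ-accurate with probability one. An ϵ-accurate set can nevertheless be read off the algorithm's uncertainty regions within the claimed number of iterations.

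**Keywords:** multi-objective optimization, active learning, Pareto optimality, Gaussian processes, sample complexity

## 1. Introduction

Engineers often have to choose among designs that compete on several objectives and are costly to evaluate. The ϵ-PAL algorithm (Zuluaga et al., 2016) keeps a box of plausible objective values for each design, discards designs that appear unnecessary, and evaluates the remaining design with the widest box. Its guarantee is that an ϵ-accurate Pareto set can be obtained after a number of iterations governed by the information gain of the kernel.

A proof must show that the boxes contain the true values, that the algorithm stops in time, and that the result is accurate. The first claim is the hardest, and the original analysis takes it from Srinivas et al. (2012). In this paper we prove all three directly.

### 1.1 Main Contributions

- We prove the corrected theorem with its original $\beta_t$, $C_1$ and noise assumption, without citing a concentration inequality or any lemma of the original analysis.
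- The same proof allows the factor $300\log^3(m|E|t/\delta)$ in $\beta_t$ to be replaced by $24\log(mt/\delta)$.
- We give a counterexample to the original accuracy lemma, determine a guarantee that the predicted set does satisfy, and show how to restore its full accuracy.

### 1.2 Organization

Sections 2 and 3 describe the setting and the algorithm. Section 4 states the theorem, Section 5 discusses the corrections, and Section 6 reviews related work. Appendix A contains the entire proof of the theorem. Appendix B supports Section 5 and is not needed for that proof.

## 2. Background and Problem Statement

We wish to maximize $\boldsymbol f=(f_1,\dots,f_m):E\to\mathbb R^m$ over a finite set $E$. We write $\boldsymbol y\preceq\boldsymbol y'$ if $y_i\le y_i'$ for all $i$, and $\boldsymbol y\prec\boldsymbol y'$ if $y_i<y_i'$ for all $i$. The tolerance is a vector $\boldsymbol\epsilon$ with $\epsilon_{\min}=\min_i\epsilon_i>0$.

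### 2.1 ϵ-Pareto Optimality

**Definition 1 (ϵ-accurate Pareto set)** *A set $A\subseteq E$ is $\boldsymbol\epsilon$-accurate if*

- (A1) *every $x\in E$ has some $a\in A$ with $\boldsymbol f(x)\preceq\boldsymbol f(a)+\boldsymbol\epsilon$, and*
- (A2) *no $a\in A$ and $x\in E$ satisfy $\boldsymbol f(a)+\boldsymbol\epsilon\prec\boldsymbol f(x)$.*

This is equivalent to Definition 5 of Zuluaga et al. (2016). To see this, let $D$ be the set of vectors dominated by some $\boldsymbol f(x)$. Its interior $D^\circ$ consists of the $\boldsymbol y$ with $\boldsymbol y\prec\boldsymbol f(x)$ for some $x$. Their band $Z_\epsilon(E)$ consists of the $\boldsymbol y$ with $\boldsymbol y\preceq\boldsymbol y'$ and $\boldsymbol y''\preceq\boldsymbol y+\boldsymbol\epsilon$ for some $\boldsymbol y',\boldsymbol y''\in\partial D$. This says exactly that $\boldsymbol y\in D$ and $\boldsymbol y+\boldsymbol\epsilon\notin D^\circ$, because $D$ and $D^\circ$ are downward closed and a segment from $D$ to the complement of $D^\circ$ meets $\partial D$. Their condition $\boldsymbol f(A)\subseteq Z_\epsilon(E)$ is therefore (A2). Their covering condition is (A1), since the band lies in $D$ and contains all maximal points of $\boldsymbol f(E)$.

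### 2.2 Gaussian Processes and Reproducing Kernel Hilbert Spaces

Let $k\not\equiv0$ be a kernel on $E$ with $k(x,x)\le1$, the normalization used in Lemma 3 of the original analysis. Its RKHS $\mathcal H_k(E)$ is finite-dimensional, and we identify it isometrically with $\mathbb R^d$. With $\phi(x)=k(x,\cdot)$, we have $f_i(x)=\phi(x)^\top f_i$.

Evaluating $x_n$ yields $y_{n,i}=f_i(x_n)+\nu_{n,i}$. The algorithm models the $f_i$ as independent draws from $GP(0,k)$ and the noise as independent $N(0,\sigma^2)$. In weight-space form (Rasmussen and Williams, 2006, Section 2.1), the posterior mean and variance are

$$
\mu_{n,i}(x)=\sigma^{-2}\phi(x)^\top V_n^{-1}\sum_{s\le n}y_{s,i}\,\phi(x_s),
\qquad
\sigma_n^2(x)=\phi(x)^\top V_n^{-1}\phi(x),
\tag{1}
$$

where $V_n=I+\sigma^{-2}\sum_{s\le n}\phi(x_s)\phi(x_s)^\top$.

### 2.3 Problem Statement

The Gaussian model need not be true. We assume only that, for all $i$ and $n$,

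$$
\|f_i\|_k\le B,\qquad \mathbb E_{n-1}[\nu_{n,i}]=0,\qquad |\nu_{n,i}|\le\sigma\ \text{ almost surely},
\tag{2}
$$

where $\mathbb E_{n-1}$ conditions on the history up to and including the choice of $x_n$. The task is to obtain an $\boldsymbol\epsilon$-accurate Pareto set from few evaluations.

## 3. ϵ-PAL Algorithm

The algorithm maintains an undecided set $U$, initially $E$, and a predicted set $P$, initially empty. Designs in $P\cup U$ are *active*. Each design has a box $R(x)$, initially $\mathbb R^m$, with lower corner $\boldsymbol\ell(x)$, upper corner $\boldsymbol u(x)$ and Euclidean diameter $w(x)$. A discarded design keeps its last box.

We call $x$ *narrow* if $w(x)\le\epsilon_{\min}$. We say that $q$ *certifies* $x$ if

$$\boldsymbol u(x)\preceq\boldsymbol\ell(q)+\boldsymbol\epsilon .$$

The *pessimistic Pareto set* $p_{\rm pess}(A)$ contains one design of $A$ for each maximal element of $\{\boldsymbol\ell(x):x\in A\}$. The lower corners of its members are thus pairwise incomparable, and every lower corner in $A$ is dominated by one of them.

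Iteration $t=1,2,\dots$ has the following stages.

1. **Modeling.** For each active $x$, intersect $R(x)$ with the cube of center $\boldsymbol\mu_{t-1}(x)$ and half-side $\beta_t^{1/2}\sigma_{t-1}(x)$.
2. **Discarding.** (D1) Remove from $U$ every design certified by a member of $P$. (D2) Let $Q=p_{\rm pess}(P\cup U)$, and remove from $U$ every design outside $Q$ that is certified by a member of $Q$.
3. **Covering.** An active $x'\ne x$ *blocks* $x$ if $\boldsymbol\ell(x)+\boldsymbol\epsilon\preceq\boldsymbol u(x')$. Move designs from $U$ to $P$ in order of decreasing $w$, until $U$ is empty or the next design is blocked.
4. **Stopping.** The *basic rule* stops if $U=\emptyset$. The *extended rule* stops if, in addition, all of $P$ is narrow. The final $P$ is denoted $\hat P$.
5. **Sampling.** Evaluate an active design $x_t$ of largest $w$.

Both stopping rules are due to Zuluaga et al. (2016), who give the extended one directly after their theorem and claim the same bound for it.

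We have fixed three conventions. First, the source states the covering test in several inequivalent forms, and we use the one in its termination proof (its Lemma 7). Second, $p_{\rm pess}$ keeps one of several tied designs, where a literal reading would keep none. Third, the run halts if a box becomes empty, which does not happen on the event of our Lemma 2.

## 4. Correctness and Sample Complexity

The bound depends on the maximum information gain

$$\gamma_n=\max_{x_1,\dots,x_n\in E} I(\boldsymbol y_1,\dots,\boldsymbol y_n;\boldsymbol f).$$

It is computed in the Gaussian model for all $m$ objectives together, with repeated designs allowed. It is positive and nondecreasing, and it is $O(\log n)$ for fixed finite $E$.

**Theorem 1** *Assume (2), let $\delta\in(0,1)$, and run ϵ-PAL with*

$$\beta_t=2B^2+300\,\gamma_t\log^3(m|E|t/\delta).$$

*Let $C_1=8/\log(1+\sigma^{-2})$, and let $T$ be the smallest positive integer with*

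$$\sqrt{\frac{C_1\beta_T\gamma_T}{T}}\le\epsilon_{\min}.\tag{3}$$

*With probability at least $1-\delta$, an $\boldsymbol\epsilon$-accurate Pareto set is obtained after at most $T$ iterations. Specifically:*

1. *under either stopping rule, ϵ-PAL stops after at most $T$ iterations;*
2. *when the extended rule is met, $p_{\rm pess}(E)$ is an $\boldsymbol\epsilon$-accurate Pareto set.*

*The same holds for any deterministic nondecreasing sequence $\beta_t\ge2B^2+24\gamma_t\log(mt/\delta)$.*

### 4.1 Proof Outline

Each evaluation spends part of the information budget $\gamma_T$ (Lemma 1). The estimation error grows only as that budget is spent, so the boxes are valid (Lemma 2). Two narrow designs cannot block each other, so only wide designs are evaluated (Lemma 3). Each such evaluation spends more than $\gamma_T/T$, so there are fewer than $T$ of them. At the end every design is certified, which makes the designs with maximal lower corners an accurate set (Lemma 4).

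## 5. Discussion

### 5.1 Corrections to the Printed Statement

The printed theorem differs from Theorem 1 in three formulas.

- It has "$\ge$" in (3).
- It has $\|\boldsymbol\epsilon\|_\infty$ in place of $\epsilon_{\min}$. The two agree when all tolerances are equal.
- It assumes $\|f_i\|_k^2\le B$, although $\beta_t$ contains $B^2$. For $B\ge1$ this implies our assumption.

Appendix B.1 shows that if any one of these is kept, no algorithm can meet the resulting bound.

### 5.2 The Predicted Set

The printed theorem says that an accurate set can be obtained. Lemma 8 of the source takes this set to be the Pareto-optimal part of $\hat P$, and that step cannot be recovered.

**Proposition 1** *For every $\delta\in(0,1)$ there is an instance of Theorem 1 with $m=1$ and $|E|=3$ on which, under either stopping rule and with probability one, no subset of $\hat P$ is $\boldsymbol\epsilon$-accurate.*

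The cause is rule (D1). It can remove a design that had justified an earlier removal, and the two tolerances then add up. Theorem 1 avoids this by reading the answer from all the boxes, which changes no sampling, discarding or covering decision. If $\hat P$ itself is to be the answer, there are two options.

**Proposition 2** *In the setting of Theorem 1, under either stopping rule, each of the following holds with probability at least $1-\delta$.*

- (a) *The set $\hat P$ is $3\boldsymbol\epsilon$-accurate.*
- (b) *Suppose that (D1) is omitted, and that $x$ counts as blocked exactly when $\boldsymbol\ell(x)+\boldsymbol\epsilon\prec\boldsymbol u(x')$ for some $x'\in E\setminus\{x\}$, active or not. Then the run stops within $T$ iterations and $\hat P$ is $\boldsymbol\epsilon$-accurate.*

## 6. Related Work

### 6.1 Pareto Active Learning

Zuluaga et al. (2016) obtain a rate for the largest box diameter by summing variances, applying Cauchy–Schwarz and proving monotonicity. We count wide evaluations instead, a common device in bandit analysis, and need neither of the last two steps. Parts (a) and (b) of our Lemma 1 are calculations of Srinivas et al. (2012). Our Lemma 3 completes the argument of the source's Lemma 7, which does not treat the designs that (D2) protects.

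Nika et al. (2025) and Korkmaz et al. (2024) analyze related algorithms for objectives drawn from the GP prior, where no RKHS confidence bound is needed. Both allow returned designs to be suboptimal by twice the tolerance. The former already state their bound in terms of $\epsilon_{\min}$. The latter never discard pessimistic Pareto points, as in Proposition 2(b).

Inatsu et al. (2023) use a different sampling rule. They return the Pareto set of the lower corners once every upper corner is within the tolerance of the region that set dominates. Lemma 4 applies their idea to ϵ-PAL. They quote their confidence bound from the literature.

### 6.2 Self-Normalized Concentration

Theorem 6 of Srinivas et al. (2012) follows Dani et al. (2008) in combining a truncated martingale, Freedman's inequality and an induction over time.

The usual modern replacement is the method of mixtures (Abbasi-Yadkori et al., 2011; Chowdhury and Gopalan, 2017), whose supermartingale can also be verified one step at a time (Maran and Szepesvári, 2026). For bounded noise it uses Hoeffding's lemma, a Gaussian integral, a determinant identity, a maximal inequality and a separate bias estimate. Our proof uses none of these. The mixture radius $B+\sqrt{2\gamma_t/m+2\log(m/\delta)}$ is often sharper than ours. However, it exceeds the prescribed $\beta_t^{1/2}$ when $B$ and $\gamma_t$ are small, so substituting it does not give Theorem 1 for all parameters.

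The closest work to Lemma 2 is that of Martinez-Taboada et al. (2025), and the idea of a hyperbolic cosine supermartingale for the self-normalized error is theirs. They rely on an inequality of Pinelis (1994) and obtain Bernstein and Bennett bounds. We need only a Hoeffding-type step of the kind known for Hilbert-space martingales (Kallenberg and Sztencel, 1991; Pinelis, 1994), which we derive by the chord argument of Hoeffding (1963). We also start the process at $-f_i$, so that it accounts for bias and noise together.

## 7. Conclusions

The guarantee for ϵ-PAL follows from one information budget, one convexity inequality and two comparisons of box corners. The proof retains the original constants and permits a confidence parameter with a single logarithm. It also identifies which set carries the guarantee: the pessimistic Pareto set of all designs, including the discarded ones.

## Appendix A. Proof of Theorem 1

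Put $v_n=\sigma^{-2}\sigma_{n-1}^2(x_n)$ and $g_n=\frac12\log(1+v_n)$.

**Lemma 1** *For every sequence of designs and every $n\ge1$,*

$$
\text{(a) }\ m\sum_{s\le n}g_s\le\gamma_n,\qquad
\text{(b) }\ 4\sigma_{n-1}^2(x_n)\le C_1g_n,\qquad
\text{(c) }\ \sigma_n^2(x_n)\le2\sigma^2g_n .
$$

**Proof** (a) Fix the sequence. In the Gaussian model, $y_{s,i}$ has variance $\sigma^2(1+v_s)$ given the earlier observations, and variance $\sigma^2$ given $\boldsymbol f$ as well. By the chain rule, the mutual information is $m\sum_{s\le n}g_s$.

(b) By concavity, $\log(1+\sigma^{-2}r)\ge r\log(1+\sigma^{-2})$ for $r\in[0,1]$. Take $r=\sigma_{n-1}^2(x_n)\le k(x_n,x_n)\le1$.

(c) We have $V_nV_{n-1}^{-1}\phi(x_n)=(1+v_n)\phi(x_n)$. Multiplying by $\sigma^{-2}\phi(x_n)^\top V_n^{-1}$ gives $\sigma^{-2}\sigma_n^2(x_n)=v_n/(1+v_n)\le\log(1+v_n)$. ■

Since Lemma 1 holds for every sequence, it holds along every run of the algorithm.

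**Lemma 2** *With probability at least $1-\delta$, we have $\boldsymbol f(x)\in R(x)$ for all $x\in E$ throughout the run.*

**Proof** After the run stops, continue with a fixed design and zero noise, so that all quantities are defined for every $n$. Fix $i$ and let

$$
\|h\|_n^2=h^\top V_n^{-1}h,\qquad
S_n=-f_i+\sum_{s\le n}\xi_s,\qquad
\xi_s=\sigma^{-2}\nu_{s,i}\,\phi(x_s).
$$

These norms are nonincreasing in $n$, and $\|S_0\|_0\le B$. Since $\sigma^{-2}\sum_{s\le n}y_{s,i}\phi(x_s)=V_nf_i+S_n$, formula (1) gives, for all $x$,

$$
|\mu_{n,i}(x)-f_i(x)|=|\phi(x)^\top V_n^{-1}S_n|\le\sigma_n(x)\,\|S_n\|_n .
$$

It thus suffices to show that $\|S_{t-1}\|_{t-1}^2\le\beta_t$ for all $i$ and $t$. For $t=1$ this is immediate.

*One step.* Condition on the history and $x_n$. This fixes the norm $\|\cdot\|_n$ and the numbers $a=\|S_{n-1}\|_n$ and $b=\sigma_n(x_n)/\sigma$. By (2), $\xi_n$ has mean zero and $\|\xi_n\|_n\le b$. Hence

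$$
\|S_n\|_n^2\le W:=a^2+b^2+2S_{n-1}^\top V_n^{-1}\xi_n,
$$

where $W$ lies in $[(a-b)^2,(a+b)^2]$ and its mean is the midpoint of this interval. For $\lambda>0$, the function $r\mapsto\cosh(\lambda\sqrt r)$ is a power series with nonnegative coefficients, so it is increasing and convex on $[0,\infty)$. Bounding it by its chord gives

$$
\mathbb E_{n-1}\cosh(\lambda\|S_n\|_n)
\le\frac{\cosh(\lambda(a-b))+\cosh(\lambda(a+b))}2
=\cosh(\lambda a)\cosh(\lambda b).
$$

Here $a\le\|S_{n-1}\|_{n-1}$, and $\cosh(\lambda b)\le e^{\lambda^2b^2/2}\le e^{\lambda^2g_n}$ by Lemma 1(c). Since $g_n$ is also fixed by the conditioning,

$$\cosh(\lambda\|S_n\|_n)\,e^{-\lambda^2(g_1+\dots+g_n)}$$

is a supermartingale. Its initial value is at most $e^{\lambda B}$.

*Tail bound.* Fix $t\ge2$. By Lemma 1(a) and $e^r\le2\cosh r$,

$$\mathbb E\,e^{\lambda\|S_{t-1}\|_{t-1}}\le2e^{\lambda B+\lambda^2\gamma_t}.$$

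Take $L=3\log(mt/\delta)$ and $\lambda=\sqrt{L/\gamma_t}$. Markov's inequality yields

$$
\Pr\Big\{\|S_{t-1}\|_{t-1}>B+2\sqrt{\gamma_tL}\Big\}\le2e^{-L}=2\Big(\frac{\delta}{mt}\Big)^3 .
$$

The sum over $i\le m$ and $t\ge2$ is at most $\delta$, because $\sum_{t\ge2}t^{-3}\le\frac12$. Outside these events,

$$\|S_{t-1}\|_{t-1}^2\le2B^2+24\gamma_t\log(mt/\delta)\le\beta_t .$$

For the original $\beta_t$, the last inequality holds since $300\log^2(m|E|t/\delta)\ge300\log^22>24$. ■

**Lemma 3** *If iteration $t$ does not stop, then $w(x_t)>\epsilon_{\min}$ in that iteration.*

**Proof** Suppose that $x_t$ is narrow, so that all designs still active are narrow. Neither stopping rule can then fail with $U=\emptyset$, so the covering stage ended with some active $x'$ blocking some $x\in U$. Thus

$$\boldsymbol u(x)\preceq\boldsymbol\ell(x)+\boldsymbol\epsilon\preceq\boldsymbol u(x')\preceq\boldsymbol\ell(x')+\boldsymbol\epsilon .$$

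So $x'$ certifies $x$, and $\boldsymbol\ell(x)\preceq\boldsymbol\ell(x')$. As $x$ survived (D1), $x'$ was not in $P$ at that point. Hence both designs were in $U$ and survived (D2).

A narrow design in $U$ is certified by any member of $Q$ whose lower corner dominates its own, so it survives (D2) only if it lies in $Q$. Therefore $x,x'\in Q$. But distinct members of $Q$ have incomparable lower corners, a contradiction. ■

**Lemma 4** *On the event of Lemma 2, $p_{\rm pess}(E)$ is $\boldsymbol\epsilon$-accurate when the extended rule is met.*

**Proof** Every design is certified. A member of $P$ is narrow and certifies itself. A discarded design was certified when it was removed, and remains so because boxes only shrink. Replacing the certifier by a design with a maximal lower corner above it, we find for every $x\in E$ some $q\in p_{\rm pess}(E)$ with

$$\boldsymbol f(x)\preceq\boldsymbol u(x)\preceq\boldsymbol\ell(q)+\boldsymbol\epsilon\preceq\boldsymbol f(q)+\boldsymbol\epsilon .$$

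This proves (A1). If some $a\in p_{\rm pess}(E)$ had $\boldsymbol f(a)+\boldsymbol\epsilon\prec\boldsymbol f(x)$, the same chain would give $\boldsymbol\ell(a)\preceq\boldsymbol f(a)\prec\boldsymbol\ell(q)$, contradicting the maximality of $\boldsymbol\ell(a)$. This proves (A2). ■

**Proof of Theorem 1** Suppose that none of the iterations $1,\dots,T$ stops. In iteration $t$, the box of $x_t$ lies in a cube of half-side $\beta_t^{1/2}\sigma_{t-1}(x_t)$. By Lemma 3, Lemma 1(b) and $\beta_t\le\beta_T$,

$$\epsilon_{\min}^2<w(x_t)^2\le4m\beta_t\sigma_{t-1}^2(x_t)\le C_1\beta_T\,m g_t .$$

Summing over $t\le T$ and using Lemma 1(a) gives $T\epsilon_{\min}^2<C_1\beta_T\gamma_T$, contrary to (3). This proves part 1. Part 2 follows from Lemmas 2 and 4. ■

## Appendix B. Proofs for Section 5

### B.1 Necessity of the Corrections

Let $E=\{a,b\}$, let the kernel matrix be the identity, let the noise be independent and uniform on $[-\sigma,\sigma]$, and let $\delta<1/2$. In both examples below, (A1) forces an accurate set to contain $b$ under the plus sign, and (A2) forbids this under the minus sign. A successful algorithm must therefore determine the sign.

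*The inequality and the tolerance.* Take $m=2$, $\sigma=B=1$, $\boldsymbol\epsilon=(\eta,\frac12)$ with $\eta<\frac12$, $\boldsymbol f(a)=(0,1)$ and $\boldsymbol f(b)=(\pm2\eta,0)$. With "$\ge$" in (3), we get $T=1$. With $\|\boldsymbol\epsilon\|_\infty$ in (3), $T$ is finite and independent of $\eta$. The laws of $T$ adaptively chosen evaluations under the two signs are within total variation distance $2\eta T$. For small $\eta$, no algorithm succeeds with probability $1-\delta$ under both.

*The norm bound.* Take $m=1$, $B=0.01$, $\epsilon=0.04$, $f(a)=0$ and $f(b)=\pm0.1$, so that $\|f\|_k^2=B$. As $\sigma\to\infty$, we have $C_1\beta_1\gamma_1\to8B^2<\epsilon^2$, so eventually $T=1$. The total variation distance for one evaluation is at most $0.1/\sigma$, which tends to zero.

### B.2 Proof of Proposition 1

Let $E=\{q,z,p\}$ and $\epsilon=11$. For large $B$, take $\sigma=B^{-2}$, noise identically zero, and the following diagonal kernel and objective.

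| $x$ | $k(x,x)$ | $f(x)$ |
|---|---|---|
| $q$ | $1$ | $-5$ |
| $z$ | $16/B^2$ | $1.5$ |
| $p$ | $121/B^2$ | $-10$ |

Then $\|f\|_k^2<25+0.97B^2\le B^2$. For $t\le3$ we have $\gamma_t=O(\log B)$, so $\beta_t^{1/2}=(\sqrt2+o(1))B$. Before they are evaluated, $z$ and $p$ have boxes centered at zero with half-widths tending to $4\sqrt2\approx5.66$ and $11\sqrt2\approx15.56$. The half-width for $q$ is of order $B$. One evaluation of $x$ shrinks its box to within $o(1)$ of $f(x)$. All comparisons below are strict in the limit, so they hold for large $B$.

1. In iteration 1, $Q=\{z\}$ and $\ell(z)+11\approx5.34$, so nothing is discarded. The widest design $q$ is blocked and is evaluated.
2. In iteration 2, $Q=\{q\}$. Rule (D2) removes $z$, since $5.66<-5+11$, and keeps $p$. As $\ell(p)+11\approx-4.56>-5$, the design $p$ is not blocked and moves to $P$. It blocks $q$ and is evaluated.
3. In iteration 3, (D1) removes $q$, since $-5<-10+11$. Both stopping rules are met.

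Thus $\hat P=\{p\}$, while $f(z)=1.5>f(p)+11$. Condition (A1) fails for every subset of $\hat P$. ■

For $m=1$, the covering test printed in the source's Algorithm 1 differs from ours only in cases of equality, so the example applies to it as well.

### B.3 Proof of Proposition 2

We work on the event of Lemma 2, whose proof does not depend on how designs are selected.

A design $x$ has an active certifier $a$ when it is discarded. If (D2) later removes $a$, a member of $Q$ whose lower corner dominates $\boldsymbol\ell(a)$ takes over as an active certifier. If (D1) removes $a$ because of $p\in P$, then

$$\boldsymbol u(x)\preceq\boldsymbol\ell(a)+\boldsymbol\epsilon\preceq\boldsymbol u(a)+\boldsymbol\epsilon\preceq\boldsymbol\ell(p)+2\boldsymbol\epsilon,$$

and $p$ stays active for the rest of the run.

(a) It follows that, at all times, every $x\in E$ has an active $a$ with $\boldsymbol f(x)\preceq\boldsymbol f(a)+2\boldsymbol\epsilon$. At termination this gives (A1). Suppose that $\boldsymbol f(p)+3\boldsymbol\epsilon\prec\boldsymbol f(x)$ for some $p\in\hat P$. When $p$ entered $P$, some active $a$ then satisfied $\boldsymbol f(p)+\boldsymbol\epsilon\prec\boldsymbol f(a)$. This $a$ differs from $p$ and would have blocked it. Hence (A2) holds with $3\boldsymbol\epsilon$.

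(b) Without (D1), every discarded design always has an active certifier, which gives (A1) at termination. The new covering test gives (A2) directly.

For the bound $T$, it suffices to re-establish Lemma 3. Suppose that all designs still active after discarding are narrow. Then every $x'\in E$ has an active certifier $a$, and $U\subseteq Q$. If $x'$ blocked some $x\in U$, we would have $\boldsymbol\ell(x)+\boldsymbol\epsilon\prec\boldsymbol u(x')\preceq\boldsymbol\ell(a)+\boldsymbol\epsilon$, contrary to $x\in Q$. So the covering stage empties $U$ and the run stops. ■
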